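# A Sharp Threshold for Variable Selection by RIVAL

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bai, Li and Kump proved that their reweighted Lasso iteration, RIVAL, identifies the relevant variables when the regressors are orthogonal and fixed in number. We analyze the same algorithm for Gaussian regressors when the data length $n$, the dimension $p$ and the sparsity $d$ are proportional. The analysis allows $p>n$ and extends to the Donoho–Tanner boundary. For regularization parameters of order $n/\log p$, exact selection in a bounded number of iterations has a sharp threshold at $n=d+\sigma\|1/\beta^*\|\log p$. Here $\sigma$ is the noise level and $1/\beta^*$ lists the reciprocals of the nonzero coefficients. We also remove orthogonality from the original theorem for arbitrary regressors of full column rank, with explicit conditions at a fixed $n$.

## I. INTRODUCTION

Suppose that data are generated by

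$$y_n=X_n\beta^*+v_n, \tag{1}$$

with regressor matrix $X_n\in\mathbb R^{n\times p}$ and noise $v_n\in\mathbb R^n$. The goal is to recover

$$A^*=\{j:\beta_j^*\ne0\},\qquad 0<d=|A^*|<p .$$

We write $\beta_{\min}=\min_{j\in A^*}|\beta_j^*|$ and $1/\beta^*=(1/\beta_j^*)_{j\in A^*}$. Vector norms without a subscript are Euclidean. The weighted version of Lasso [3] solves

$$\min_\beta\ \|y_n-X_n\beta\|^2+\lambda_n\sum_jw_j|\beta_j|. \tag{2}$$

With equal weights, exact selection essentially requires the irrepresentable condition [4]. For independent Gaussian regressors it requires about $2d\log(p-d)$ data points [5], which excludes $d$ proportional to $n$.

Adaptive Lasso [6] takes weights inversely proportional to a preliminary estimate, and [7], [8] iterate this step. RIVAL [1], [2] averages the successive weights and permanently removes each variable whose estimate vanishes. The main theorem of [1] establishes its convergence to $A^*$ for fixed $p$ and orthogonal regressors. The companion paper [2] concerns nonnegative coefficients.

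The closest high-dimensional guarantees for reciprocal weights are sufficient conditions. For Gaussian regressors, [9, Theorem 5.3] assumes $d=O(\sqrt{n/\log p})$. In [10, Section 3.6], false positives are excluded when $\sigma^2d\log p/n$ is small compared with the harmonic mean of the squared nonzero coefficients. For bounded coefficients and $d$ proportional to $n$, this requires $\sigma=O(1/\sqrt{\log p})$. In the proportional regime, reweighting and the associated logarithmic penalty have been studied for noiseless recovery [11] and for mean square error [12].

Other kinds of selectors have also been analyzed. The nonconvex programs of [13] assume $n\gtrsim d\log p$. Capped penalties [14] and thresholding [15] allow a sufficiently small proportional sparsity, but those results do not locate a sharp threshold.

We show that the threshold for RIVAL in the proportional regime is

$$n=d+\sigma\,\|1/\beta^*\|\,\log p. \tag{3}$$

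Thus RIVAL tolerates $\sigma$ of order $\sqrt n/\log p$, which exceeds the level allowed by [10] by a factor of order $\sqrt{n/\log p}$. The constant in (3) is exact in the sense of Theorem 2.1.

The idea is that the penalty has two opposing effects. It removes irrelevant variables, but it also biases the relevant ones, and the irrelevant variables see this bias as additional noise. Equation (3) marks the point at which the two effects can no longer be balanced.

## II. RIVAL ALGORITHM

We recall the algorithm of [1] before stating the results. Let $C_n=X_n^TX_n/n$, and let $\xi_j$ be the norm of its $j$th column. Fix a sequence $q(k)\in[0,1]$, independent of $n$, with $\sum_kq(k)=\infty$.

*Step 1:* Start from $k=1$ and $\bar w_j(1)=1$ for all $j$.

*Step 2:* Solve (2) over the remaining variables with $w_j=\xi_j\bar w_j(k)$. Call the solution $\beta(k)$ and its support $A(k)$.

*Step 3:* Remove permanently the variables outside $A(k)$. For the others, put

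$$\bar w_j(k+1)=(1-q(k))\bar w_j(k)+\frac{q(k)}{|\beta_j(k)|}.$$

*Step 4:* Increase $k$ by one and return to Step 2.

These steps also make sense when $C_n$ is singular. For a standard normal variable $g$, let

$$\psi(\epsilon)=\min_{t\ge0}\left\{\epsilon(1+t^2)+(1-\epsilon)\,\mathbb E(|g|-t)_+^2\right\}.$$

The curve $n/p=\psi(d/p)$ is the Donoho–Tanner boundary for noiseless $\ell_1$ recovery [16].

**Theorem 2.1:** Let $X_n$ have iid standard normal entries, let $v_n$ be independent of $X_n$, and put $\sigma_n=\|v_n\|/\sqrt n$. Assume that $d/p\to\epsilon\in(0,1)$, that $n/p\to\delta\in(\psi(\epsilon),\infty)$, and that $\beta_{\min}$ is bounded away from zero. Assume further that

$$\frac{\sigma_n\log p}{\sqrt n}\to\nu,\qquad \frac{n-d}{\sqrt n\,\|1/\beta^*\|}\to\nu_c,\qquad \frac{\lambda_n\log p}{2n}\sqrt{1+\frac pn}\to\kappa,$$

the first limit being in probability, with $\nu\in[0,\infty)$ and $\nu_c,\kappa\in(0,\infty)$.

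(a) If

$$\nu^2<2\kappa-\kappa^2/\nu_c^2, \tag{4}$$

then there is an integer $k_0$, independent of $n$, such that

$$\Pr\{A(k)=A^*\text{ for all }k\ge k_0\}\to1 .$$

Moreover, $\sup_k\|\beta(k)-\beta^*\|_\infty\to0$ in probability.

(b) Let $\kappa'=\min(\kappa,\nu_c^2)$. If $\nu^2>2\kappa'-\kappa'^2/\nu_c^2$, then there is $c>0$ such that, for every fixed $k$,

$$\Pr\{|A(k)\setminus A^*|\ge p^c\}\to1 .$$

The second theorem is deterministic. Let $P_T$ be the orthogonal projection onto the span of the columns indexed by $T$. Let $\alpha$ be the smallest eigenvalue of $C_n$, put $\mu_j=\lambda_n\xi_j/(2n)$, and define

$$\Gamma_0=\frac{\|P_{\{1,\dots,p\}}v_n\|}{\sqrt n},\qquad \Gamma_1=\max_{T\ne\emptyset,\ T\cap A^*=\emptyset}\frac{\|(P_{A^*\cup T}-P_{A^*})v_n\|}{\sqrt{n|T|}},$$

$$\Gamma_2=\Big(\frac1\alpha\sum_{j\in A^*}\mu_j^2\max\{1,2/|\beta_j^*|\}^2\Big)^{1/2}.$$

**Theorem 2.2:** Suppose that $\alpha>0$ and

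$$\Gamma_0+\Gamma_2\le\tfrac12\sqrt\alpha\,\beta_{\min},\qquad (\Gamma_1+\Gamma_2)^2<4\min_{j\notin A^*}\mu_j. \tag{5}$$

Then $\|\beta(k)-\beta^*\|\le(\Gamma_0+\Gamma_2)/\sqrt\alpha$ for all $k$, and $A(k)=A^*$ for all sufficiently large $k$.

**Corollary 2.3:** Let $X_n$ be deterministic, with the eigenvalues of $C_n$ bounded away from zero and infinity. Let $\beta_{\min}$ be bounded away from zero. Then (5) holds with probability tending to one in each of the following cases.

(a) The dimension $p$ is fixed, the noise is iid with zero mean and finite variance, $\lambda_n\to\infty$ and $\lambda_n/n\to0$.

(b) The noise is iid $N(0,\sigma^2)$, $p\to\infty$, $p/n\to0$, $d\lambda_n/n\to0$ and

$$\liminf\frac{\lambda_n\min_{j\notin A^*}\xi_j}{\sigma^2\log p}>1 .$$

The constant $1$ in (b) cannot be lowered, even when $C_n=I$.

Some comments on these results follow.

- For each $\kappa\le\nu_c^2$, condition (4) is necessary and sufficient, apart from equality, for selection in a bounded number of iterations. The choice $\kappa=\nu_c^2$ succeeds whenever $\nu<\nu_c$, and no $\kappa$ succeeds when $\nu>\nu_c$. This is the threshold (3). It does not depend on $q(k)$.
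- If the noise is iid with a fixed finite variance, then $\nu=0$ and every $\kappa<2\nu_c^2$ succeeds.
- Rescaling $y_n$ shows that Theorem 2.1 is unchanged if Step 1 uses any other positive constant. Taking $q(k)\equiv1$ covers multi-step adaptive Lasso with the scale factors $\xi_j$.
- Corollary 2.3(a) is the main theorem of [1] without orthogonality. It confirms the wider validity that was suggested there on the basis of simulations.
- The threshold (3) is a property of the algorithm. For small $\epsilon$, thresholding tolerates $\sigma$ of order $\sqrt{n/\log p}$ [15]. Theorem 2.1(b) therefore identifies a real cost of the bias caused by reciprocal weights.

## III. NUMERICAL EXAMPLES

The following values are computed from the theorems. They are not simulation results.

*Model 1 (equal effects):* Take standard Gaussian regressors, $n=p/2$, $d=p/10$ and nonzero coefficients $\pm1$. Choosing $t=1$ gives $\psi(0.1)<0.34$, so Theorem 2.1 applies, with $\nu_c^2=3.2$. The critical noise level is about $1.79\sqrt n/\log p$. It is attained with $\lambda_n\approx3.70\,n/\log p$.

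*Model 2 (unequal effects):* Replace half of the nonzero coefficients in Model 1 by $\pm3$. Although $\beta_{\min}$ is unchanged, the critical level rises to $2.4\sqrt n/\log p$.

*Model 3 (correlated regressors):* The benchmarks of [1] have fixed $p$ and correlations $0.5^{|i-j|}$. The eigenvalues of this correlation matrix lie in $[1/3,3]$. After conditioning on $X_n$, Corollary 2.3(a) covers the sparse benchmarks.

## IV. CONCLUDING REMARKS

RIVAL selects the correct variables without orthogonality, and for Gaussian regressors it does so at proportional sparsity with the exact threshold (3). The converse in Theorem 2.1 concerns a bounded number of iterations and $\lambda_n$ of order $n/\log p$. We have not proved it for unlimited iterations or for other orders of $\lambda_n$. The case $\kappa>\nu_c^2$ with $2\kappa-\kappa^2/\nu_c^2\le\nu^2\le\nu_c^2$ is also left open, but it does not affect (3).

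## V. APPENDIX

The proof of Theorem 2.1 compares the iteration with copies that omit one column, following the leave-one-out method of [22], [23]. That the support of a single Lasso stays below a fraction of $n$ is known in related settings [20], [21]. Lemma 5.3 proves the form needed here, which includes $\nu=0$.

Until the end of the proof of Theorem 2.1, its assumptions are in force. Write $S=A^*$, let $N$ be its complement, and put $L=\log p$ and $\rho=\epsilon/\delta$. Since $\psi(\epsilon)\ge\epsilon$, we have $\rho<1$.

By conditioning, we take $v_n$ to be deterministic. By changing the signs of columns, we take $\beta_j^*>0$ on $S$. We also assume $q(k)>0$. This loses nothing, because the minimizers will be shown to be unique, so a step with $q(k)=0$ only repeats an iterate.

Estimates are understood to hold with probability tending to one, uniformly in the column index. The letters $c,C$ denote positive constants independent of $n$. Put

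$$Z=\frac{X_n}{\sqrt n},\quad v=\frac{Lv_n}{\sqrt n},\quad h=L(\beta-\beta^*),\quad \kappa_j=\frac{\lambda_n\xi_jL}{2n},\quad \bar\kappa=\frac{\lambda_nL}{2n}\sqrt{1+\frac pn}.$$

Then $\|v\|^2/n\to\nu^2$ and $\bar\kappa\to\kappa$. Step 2 minimizes

$$\tfrac12\|v-Zh\|^2+\sum_i\kappa_i\bar w_i(k)\,|L\beta_i^*+h_i|, \tag{6}$$

where $\bar w_i=\infty$ for removed variables.

Given the column $Z_j$, the variable $\xi_j^2$ has the law of $\|Z_j\|^4+\|Z_j\|^2\chi^2_{p-1}/n$. Hence $\max_j|\kappa_j-\bar\kappa|\to0$ and $\mathbb E\sum_j(\kappa_j-\bar\kappa)^2=O(1)$. By Markov's inequality, it suffices to prove the conclusions on the event

$$\sum_j(\kappa_j-\bar\kappa)^2\le C_0^2$$

for an arbitrary fixed $C_0$. Probabilities are not conditioned on this event. Implied constants may depend on $C_0$, but $k_0$ and the exponent in part (b) will not.

For positive weights $\omega$, let $Q(\omega)$ be the problem

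$$\min_h\ \tfrac12\|v-Zh\|^2+\sum_{i\in S}\omega_ih_i+\sum_{i\in N}\omega_i|h_i|.$$

Let $Q_j(\omega)$ be the same problem with the constraint $h_j=0$. It does not involve $Z_j$. When a choice is needed, we take the solution of least norm, or zero if there is no solution. With the residual $r=v-Zh$, the optimality conditions at the unconstrained coordinates are

$$Z_i^Tr=\omega_i\quad(i\in S),\qquad Z_i^Tr\in\omega_i\,\partial|h_i|\quad(i\in N). \tag{7}$$

Let $h$ solve $Q(\omega)$, let $h'$ solve $Q_j(\omega')$ with residual $r'$, and put $\Delta=h-h'$. We have $\|Z\Delta\|^2=\sum_i\Delta_iZ_i^T(r'-r)$. Thus (7) and monotonicity of the subdifferential give

$$\|Z\Delta\|^2\le\|\Delta\|\left(\|\omega-\omega'\|+|Z_j^Tr'|+\omega_j1_{\{j\in S\}}\right). \tag{8}$$

If $h'$ solves $Q(\omega')$ instead, (8) holds without the last two terms.

**Lemma 5.1:** Let $f(h)=\sum_{i\in S}h_i+\|h_N\|_1$.

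(i) The operator norm of $Z$ is at most $C$. For each $c_0>0$ there is $c>0$ such that $\|Zh\|\ge c\|h\|$ whenever $|\operatorname{supp}h|\le(1-c_0)n$.

(ii) For all $h$, we have $\|h\|\le C(\|Zh\|+f(h)_+/\sqrt n)$.

*Proof:* The norm bound is standard. The unit vectors with the sparsity in (i) have a $t$-net of size at most $2^p(3/t)^{(1-c_0)n}$. Each point $x$ of the net satisfies $\Pr\{\|Zx\|\le Ct\}\le(C't)^n$. A union bound with a small fixed $t$ proves (i).

Gordon's theorem [17] states that, for a closed subset $\Omega$ of the unit sphere,

$$\min_{h\in\Omega}\|X_nh\|\ge\sqrt{n-1}-\mathbb E\sup_{h\in\Omega}g^Th-s$$

with probability at least $1-e^{-s^2/2}$, where $g$ is a standard normal vector. Take $\Omega=\{f\le0,\ \|h\|=1\}$. As in [18], for $h\in\Omega$ and $t\ge0$,

$$g^Th\le g^Th-tf(h)\le\Big(\sum_S(g_i-t)^2+\sum_N(|g_i|-t)_+^2\Big)^{1/2}.$$

The expected supremum is therefore at most $\sqrt{p\psi(d/p)}$. Since $\delta>\psi(\epsilon)$, we obtain $\|Zh\|\ge c\|h\|$ whenever $f(h)\le0$. Applying this to $h-f(h)_+\mathbf 1_S/d$ proves (ii). ∎

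**Lemma 5.2:** Suppose that either

(i) $\|\omega-\bar\kappa\mathbf 1\|\le C_0$, or

(ii) $\omega_i\le C$ on $S$, and $\omega_i\ge c\sqrt L$ on $N\setminus U$, where $U\subset N$ and $|U|=O(n/L)$.

Then $Q(\omega)$ and $Q_j(\omega)$ have solutions, and every solution satisfies $\|h\|+\|r\|=O(\sqrt n)$. In case (ii), $h_N$ has $O(n/L)$ nonzero entries.

*Proof:* Consider any $h$ whose objective value is at most that of $0$. In case (i),

$$\tfrac12\|Zh\|^2+\bar\kappa f(h)\le\|v\|\|Zh\|+C_0\|h\|.$$

If $f(h)\le0$, use $f(h)\ge-\sqrt d\|h\|$ and Lemma 5.1(ii) to get $\|Zh\|=O(\sqrt n)$. If $f(h)>0$, the same lemma gives $\|Zh\|^2+f(h)=O(n)$. Either way, $\|h\|=O(\sqrt n)$.

In case (ii), let $R=\|h_{N\setminus U}\|_1$. After removing $S$, $U$ and the $\lfloor(1-\rho)n/2\rfloor$ largest other entries, the rest of $h$ has norm $O(R/\sqrt n)$. Lemma 5.1(i) then gives $\|h\|\le C(\|Zh\|+R/\sqrt n)$. Hence

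$$\tfrac12\|Zh\|^2+c\sqrt L\,R\le\|v\|\|Zh\|+C\sqrt n\|h\|\le C\sqrt n\|Zh\|+CR,$$

and again $\|h\|=O(\sqrt n)$.

These bounds on the sublevel sets also prove existence. Finally, $\|Z^Tr\|^2=O(n)$, so in case (ii) condition (7) allows only $O(n/L)$ nonzero entries in $N\setminus U$. ∎

**Lemma 5.3:** Let $h^\circ$ solve $Q(\bar\kappa\mathbf 1)$, with residual $r^\circ$. Put $\eta=1/L$ and

$$\mathcal E=\{i:|Z_i^Tr^\circ|\ge\bar\kappa-\eta\},\qquad \mathcal B=S\cup\{i:|h_i^\circ|>\eta\},\qquad \zeta=1-|\mathcal E|/n .$$

Then $\mathcal B\subset\mathcal E$ and

$$|\mathcal E\setminus\mathcal B|\le n/\sqrt L,\qquad \zeta\ge c,\qquad v^Tr^\circ=\zeta\|v\|^2+o(n).$$

*Proof:* The inclusion follows from (7). For $i\in N$, let $r^i$ be the residual of $Q_i(\bar\kappa\mathbf 1)$, which is independent of $Z_i$. The argument for (8) gives

$$\|r^i-r^\circ\|^2\le h_i^\circ Z_i^T(r^i-r^\circ),$$

so $\|r^i-r^\circ\|\le C|h_i^\circ|$. Also $\|r^i\|\ge c\sqrt n$, because $Z_S^Tr^i=\bar\kappa\mathbf 1$. Thus $i\in\mathcal E\setminus\mathcal B$ implies

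$$\|r^i\|\ge c\sqrt n\quad\text{and}\quad\big||Z_i^Tr^i|-\bar\kappa\big|\le C\eta.$$

This event has probability $O(\eta)$. Markov's inequality proves the first estimate.

Now put $e=\mathbf 1_S/\sqrt d$ and $a=Ze$. Let $\Pi$ be the projection onto the polyhedron

$$K=\{r:\ Z_S^Tr\in\operatorname{span}(\mathbf 1),\ \|Z_N^Tr\|_\infty\le\bar\kappa\}.$$

This polyhedron contains $0$, is independent of $a$, and has a rotation invariant law. By (7),

$$r^\circ=\Pi(v+s^\circ a),\qquad a^Tr^\circ=\bar\kappa\sqrt d,$$

where $s^\circ=-e^Th^\circ=O(\sqrt n)$. For integers $|s|\le C\sqrt n$, define

$$r_s=\Pi(v+sa),\qquad D_s=n-d+1-\#\{i\in N:|Z_i^Tr_s|=\bar\kappa\}.$$

The active constraints are almost surely linearly independent. So $D_s\in[0,n]$ is the dimension of the smallest face containing $r_s$. For $s\ne0$ it equals the divergence of $\Pi$ at $v+sa$ almost surely. We establish three facts simultaneously for all these $s$.

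First, for a Lipschitz map $F$ and a standard normal vector $g$, the second-order Stein formula [19] states that

$$\mathbb E\big(g^TF(g)-\operatorname{div}F(g)\big)^2=\mathbb E\|F(g)\|^2+\mathbb E\operatorname{tr}\big[(\nabla F(g))^2\big].$$

Apply it, given $K$, to $F(g)=\Pi(v+sg/\sqrt n)$. This yields $\mathbb E(a^Tr_s-sD_s/n)^2=O(1)$. By Chebyshev's inequality and a union bound,

$$a^Tr_s=sD_s/n+O(n^{1/3}). \tag{9}$$

Second, if $\|r_s\|\ge c\sqrt n$, then fewer than $m=\lceil n/\sqrt L\rceil$ indices $i\in N$ satisfy $\bar\kappa-2\eta\le|Z_i^Tr_s|<\bar\kappa$. Indeed, deleting $m$ slack constraints does not change the projection, and the projection computed without them is independent of their columns. The failure probability for each $s$ is thus at most $\binom pm(C\eta)^m\le(C'/\sqrt L)^m$.

Third, write $r_s=\theta_s(v+sa)+r_s^\perp$ with $r_s^\perp$ orthogonal to $v+sa$. Since $0\in K$, we have $\theta_s\in[0,1]$ and $\|r_s^\perp\|=O(\sqrt n)$. Given $a$, the direction of $r_s^\perp$ is uniform in the orthogonal complement of $v+sa$. Also $a^Tv=O(\sqrt L)$ and $\|a\|^2=1+O(\sqrt{L/n})$. Concentration on the sphere therefore gives

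$$a^Tr_s=\theta_ss+O(\sqrt L),\qquad v^Tr_s=\theta_s\|v\|^2+O(\sqrt{nL}). \tag{10}$$

Choose $s$ nearest to $s^\circ$. Then $\|r_s-r^\circ\|=O(1)$, so $a^Tr_s=\bar\kappa\sqrt d+O(1)$ and $\|r_s\|\ge c\sqrt n$. By (9), $s\ge c\sqrt n$ and $D_s\ge cn$.

The vectors $Z^Tr_s$ and $Z^Tr^\circ$ differ by more than $\eta$ in only $O(L^2)$ coordinates. The second fact thus gives $\zeta=D_s/n+o(1)$. Comparing (9) with (10) gives $\theta_s=\zeta+o(1)$, which proves the remaining claims. ∎

**Lemma 5.4:** For each $j\in N$, let $T_j\not\ni j$ be an index set determined by the columns other than $Z_j$. Fix $m_n=o(n)$ and $c>0$. Suppose that $T_-\subset T_j\subset T_+\not\ni j$, with $|T_+\setminus T_-|\le m_n$ and $|T_+|\le(1-c)n$. Then, uniformly over these sets and all $\Delta$ supported on $T_+\cup\{j\}$,

$$Z_j^TZ\Delta=(1-|T_j|/n)\Delta_j+o(\|\Delta\|)+O(\|Z_{T_-}^TZ\Delta\|).$$

*Proof:* Given the other columns, there are $e^{o(n)}$ possible sets $T_\pm$. Write $P_\pm=P_{T_\pm}$. Chi-square concentration and a union bound give $\|P_\pm Z_j\|^2=|T_j|/n+o(1)$ for all of them. Hence $\|(P_+-P_-)Z_j\|=o(1)$. Now use the decomposition

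$$Z_j^TZ\Delta=\|(I-P_+)Z_j\|^2\Delta_j+Z_j^T(P_+-P_-)Z\Delta+Z_j^TP_-Z\Delta,$$

and bound the last term by Lemma 5.1(i). ∎

We next describe the iteration. Put

$$P=I-P_S,\qquad G=Z_S^TZ_S,\qquad \ell_0=Z_SG^{-1}\mathbf 1,\qquad \ell=Z_SG^{-1}(1/\beta^*).$$

For fixed $x\ne0$, the ratio $\|x\|^2/(x^TG^{-1}x)$ has the law of $\chi^2_{n-d+1}/n$. Together with polarization and rotation invariance, this gives

$$\frac{\|Pv\|^2}n\to(1-\rho)\nu^2,\qquad \frac{\|\ell\|^2}n\to\frac{1-\rho}{\nu_c^2},\qquad \frac{\|\ell_0\|^2}n\to\frac\rho{1-\rho},$$

$$\ell^T\ell_0\ge-o(n),\qquad v^T\ell_0=o(n). \tag{11}$$

Define

$$\pi_k=\prod_{i<k}(1-q(i)),\qquad \bar r(k)=Pv+\kappa\pi_k\ell_0+\kappa(1-\pi_k)\ell .$$

Note that $\pi_1=1$ and $\pi_k\to0$. By (11), we can fix $M$, depending only on $\rho,\nu,\nu_c,\kappa$, so that $\|\bar r(k)\|\le\kappa M\sqrt n/2$ for all $k$.

The *capped iteration* starts from $u(1)=\mathbf 1$. At stage $k$, let $h(k)$ solve $Q(\omega)$ with $\omega_i=\kappa_iu_i(k)$, and let $r(k)$ be its residual. With $q=q(k)$ and $1/0=\infty$, update by

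$$u_i(k+1)=\begin{cases}(1-q)u_i(k)+q/\max\{\beta_i^*+h_i(k)/L,\ \beta_i^*/2\},&i\in S,\\ \min\{M\sqrt L,\ (1-q)u_i(k)+qL/|h_i(k)|\},&i\in N.\end{cases} \tag{12}$$

Define $u^j(k),h^j(k),r^j(k)$ by the same recursion, using the problems $Q_j(\bar\kappa u^j(k))$. These sequences are independent of $Z_j$.

**Lemma 5.5:** Put $\zeta_1=\zeta$ and $\zeta_k=1-\rho$ for $k\ge2$. For each fixed $k$, the following hold.

(a) For all $j$, $\|h(k)-h^j(k)\|=O(\sqrt L)$. In particular, $\|h(k)\|_\infty=O(\sqrt L)$.

(b) For $j\in N$, $\ \zeta_kh_j(k)+Z_j^Tr(k)=Z_j^Tr^j(k)+o(\sqrt L)$.

(c) For $j\in N$ and $k\ge2$, we have $\|r^j(k)-\bar r(k)\|=o(\sqrt n)$ and

$$(1-\rho)|h_j(k)|+|Z_j^Tr(k)|\le\sqrt{2L/n}\,\|\bar r(k)\|+o(\sqrt L). \tag{13}$$

(d) The $k$th RIVAL iterate is unique and equals $\beta^*+h(k)/L$.

*Proof:* Lemma 5.2(i) applies at stage 1. The weights on $S$ are always bounded. If $\|h(k)\|=O(\sqrt n)$, then all but $O(n/L)$ entries satisfy $|h_i(k)|\le\sqrt L$. For such $i\in N$, we have $u_i(k+1)\ge\min\{M,q(k)\}\sqrt L$. By induction, Lemma 5.2(ii) applies at each later stage. The same holds for the sequences indexed by $j$.

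By independence and a Gaussian union bound, for all $j$,

$$|Z_j^Tr^j(k)|\le\sqrt{2L/n}\,\|r^j(k)\|=O(\sqrt L). \tag{14}$$

*Parts (a) and (b) for $k=1$.* Let $h'$ be $h(1)$ or $h^j(1)$, with weights $\omega'$, and put $\Delta=h^\circ-h'$. By (8), (14) and Lemma 5.2, $\|Z\Delta\|^2=O(\sqrt{nL})$. Each $i\in\operatorname{supp}h'\setminus\mathcal E$ satisfies

$$|Z_i^TZ\Delta|+|\omega_i'-\bar\kappa|>\eta,$$

so there are $O(L^2\sqrt{nL})$ such indices. Since $\zeta\ge c$, Lemma 5.1(i) applies to $\Delta$. Using (8) again,

$$\|h^\circ-h(1)\|=O(1),\qquad \|h^\circ-h^j(1)\|=O(\sqrt L). \tag{15}$$

This proves (a).

For (b), take $\Delta=h^\circ-h^j(1)$ and

$$T_j=S\cup\operatorname{supp}h^j(1),\quad T_-=S\cup\{i\in\mathcal B:|\Delta_i|\le\eta\},\quad T_+=(\mathcal E\cup T_j)\setminus\{j\}.$$

On $T_-\cap N$ the two solutions have the same nonzero signs. Hence $T_-\subset T_j$ and $Z_{T_-}^TZ\Delta=0$. Lemma 5.3, (15) and the count above give $|T_+\setminus T_-|=O(n/\sqrt L)$ and $|T_j|=|\mathcal E|+o(n)$. Lemma 5.4 yields

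$$Z_j^T(r^j(1)-r^\circ)=\zeta h_j^\circ+o(\sqrt L).$$

By (15), we may replace $h^\circ,r^\circ$ by $h(1),r(1)$.

*Parts (a) and (b) for $k\ge2$.* The update (12) is $1$-Lipschitz in $u_i$. In $h_i$ it is $O(1/L)$-Lipschitz on $S$. On $N$ it is $(M^2/q)$-Lipschitz, because the cap is inactive only when $|h_i|\ge q\sqrt L/M$. Part (a) at the earlier stages therefore gives

$$\|u(k)-u^j(k)\|=O(\sqrt L),\qquad \|u_S(k)-u_S^j(k)\|=O(L^{-1/2}). \tag{16}$$

So the penalty vectors of the two problems differ in norm by $O(\sqrt L)$ overall and by $O(1)$ on $S$.

The vector $\Delta=h(k)-h^j(k)$ has at most $d+O(n/L)$ nonzero entries. Part (a) follows from (8), (14) and Lemma 5.1(i). For $j\in N$, (7) gives $\|Z_S^TZ\Delta\|=O(1)$. Lemma 5.4 with $T_-=T_j=S$ proves (b).

*Part (c).* The Lipschitz bound on $S$ also gives

$$\|u_S^j(k)-\pi_k\mathbf 1-(1-\pi_k)(1/\beta^*)\|=O(\sqrt n/L).$$

Write $x=h_N^j(k)$. By (7), $r^j(k)=\bar r(k)-PZ_Nx$ up to a vector of norm $o(\sqrt n)$. Since $x^TZ_N^Tr^j(k)\ge0$,

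$$\|PZ_Nx\|^2\le x^TZ_N^T\bar r(k)+o(n).$$

Given $Z_S$, the entries of $Z_N^T\bar r(k)$ are iid Gaussian with bounded variance. Their fourth powers thus sum to $O(n)$. As $x$ has $O(n/L)$ nonzero entries, Hölder's inequality gives

$$x^TZ_N^T\bar r(k)=O\big(\sqrt n\,(n^2/L)^{1/4}\big)=o(n).$$

This proves the first claim. Inequality (13) follows from it, (b) and (14), because $h_j(k)Z_j^Tr(k)\ge0$.

*Part (d).* Suppose inductively that $u_i(k)=\bar w_i(k)$ on $S$ and $u_i(k)=\min\{M\sqrt L,\bar w_i(k)\}$ on $N$. No weight is capped at $k=1$. For $k\ge2$, (7), (13) and the choice of $M$ show that $h(k)$ vanishes wherever the weight is capped. By (a), $|h_i(k)|<L\beta_i^*/2$ on $S$.

Up to an additive constant, (6) therefore dominates the objective of the capped problem, with equality at $h(k)$. The capped problem has a unique solution: two solutions have the same $Zh$, and the support bounds above allow Lemma 5.1(i) to be applied to their difference. So $h(k)$ is the unique minimizer of (6). By (12), the relation between the weights passes to stage $k+1$. ∎

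**Proof of Theorem 2.1(a):** We first remove the irrelevant variables, adapting the scalar argument on growing weights in [1, Lemma 5.2]. By (11) and (4),

$$\|Pv+\kappa\ell\|^2/n\to(1-\rho)(\nu^2+\kappa^2/\nu_c^2)<2\kappa(1-\rho).$$

Since $\pi_k\to0$, there are $k_1\ge2$ and $0<z<2\sqrt{\kappa(1-\rho)}$ such that the right side of (13) is at most $z\sqrt L$ for each fixed $k\ge k_1$.

Let $j\in N$ have $h_j(k)\ne0$ for such a $k$. Then

$$(1-\rho)|h_j(k)|+\kappa_j\bar w_j(k)\le z\sqrt L.$$

The arithmetic-geometric mean inequality gives $\bar w_j(k)|h_j(k)|\le\theta L$ for a fixed $\theta<1$. Consequently,

$$\bar w_j(k+1)-\bar w_j(k)\ge q(k)\frac{(1-\theta)L}{|h_j(k)|}\ge q(k)\gamma\sqrt L,\qquad \gamma=\frac{(1-\theta)(1-\rho)}z .$$

Choose $k_0$ with $\gamma\sum_{k_1\le k<k_0}q(k)>M$. An irrelevant variable in $A(k_0)$ would have weight greater than $M\sqrt L$, which forces its estimate to vanish. With Lemma 5.5(a), this gives $A(k_0)=S$.

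It remains to show that no relevant variable is lost at any later time. For $k>k_0$, continue the capped iteration and its copies for $j\in S$ under the constraint $h_N=0$.

Work on the event that the singular values of $Z_{S\setminus\{j\}}$ lie in $[c,C]$, which does not involve $Z_j$. Then $h^j(k)$ and $r^j(k)$ are affine functions of $x_k=u^j_{S\setminus\{j\}}(k)$ with bounded linear parts. By (12),

$$x_{k+1}=(1-q(k))x_k+q(k)F(x_k),$$

where $F$ maps a cube $[0,C]^{d-1}$ into itself and has Lipschitz constant $O(1/L)\le1/2$. Let $b_k$ be the distance from $x_k$ to the fixed point of $F$. Then

$$b_{k+1}\le(1-q(k)/2)b_k,\qquad \|x_{k+1}-x_k\|\le\tfrac32q(k)b_k\le3(b_k-b_{k+1}).$$

So the path $\{r^j(k)\}_{k>k_0}$ has length $O(\sqrt n)$. It can be covered by $O(\sqrt n)$ unit balls whose centers have norm $O(\sqrt n)$ and are independent of $Z_j$. A union bound gives

$$\max_{j\in S}\ \sup_{k>k_0}|Z_j^Tr^j(k)|=O(\sqrt L).$$

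Put $e_k=\|u_S(k)-u_S^j(k)\|$. Inequality (8), restricted to $S$, gives $\|h(k)-h^j(k)\|\le C(e_k+\sqrt L)$ with $C$ independent of $k$. Hence, for large $n$,

$$e_{k+1}\le(1-q(k))e_k+q(k)\frac CL(e_k+\sqrt L)\le(1-q(k)/2)e_k+q(k).$$

By (16), $e_{k_0+1}\le2$, and so $e_k\le2$ for all $k>k_0$. It follows that $\sup_k\|h(k)\|_\infty=O(\sqrt L)$. As in Lemma 5.5(d), the capped iteration therefore agrees with RIVAL at every stage. Thus $\sup_k\|\beta(k)-\beta^*\|_\infty=O(L^{-1/2})$, and no relevant variable is removed. ∎

**Proof of Theorem 2.1(b):** Put

$$t=\kappa'/\nu_c^2\in(0,1],\qquad x_*=\sqrt{\kappa'/(1-\rho)} .$$

The hypothesis reads $\nu^2>(2-t)\kappa'$. For $j\in N$, define

$$x_j=\frac{Z_j^TPv}{(1-\rho)\sqrt L},\qquad x_j'=\frac{Z_j^T\ell}{\sqrt L}.$$

Given $Z_S$, these are independent centered Gaussian variables. By (11), their variances are asymptotic to $\nu^2/((1-\rho)L)$ and $(1-\rho)/(\nu_c^2L)$. The density of $(x_j,x_j')$ at $((2-t)x_*,\,t/x_*)$ is therefore $p^{-J+o(1)}$, where

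$$J=\frac{(2-t)^2\kappa'}{2\nu^2}+\frac t2<1 .$$

For a small fixed $\tau>0$, consider

$$\mathcal I=\{j\in N:\ \tau\le x_j-(2-t)x_*\le2\tau,\ \ 0\le x_j'-t/x_*\le\tau\}.$$

Its size is conditionally binomial with mean at least $p^{2c}$, for some $c>0$. We show that all but $o(|\mathcal I|)$ of its members survive any fixed number of stages.

Let $V=\operatorname{span}(Pv,\ell)$. Given the other columns, the inner product of $Z_j$ with the component of $r^j(k)$ orthogonal to $V$ is independent of $(x_j,x_j')$. It is centered Gaussian with variance at most $\|r^j(k)\|^2/n$. By Markov's inequality, for all but $o(|\mathcal I|)$ indices $j\in\mathcal I$, it is $O(L^{1/4})$ at each of the stages considered. Fix such a $j$.

The component of $r^j(k)$ in $V$ satisfies

$$(Pv)^Tr^j(k)=\zeta_k\nu^2n+o(n),\qquad \ell^Tr^j(k)\ge\kappa(1-\pi_k)\|\ell\|^2-o(n).$$

For $k\ge2$, this follows from Lemma 5.5(c) and (11). For $k=1$, it follows from Lemma 5.3, (11), (15) and the identity $(I-P)r^\circ=\bar\kappa\ell_0$. Since $Pv$ and $\ell$ are orthogonal,

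$$Z_j^Tr^j(k)/\sqrt L\ge\zeta_kx_j+\kappa(1-\pi_k)x_j'-o(1). \tag{17}$$

We prove by induction that $h_j(k)\ge x_*\sqrt L$. If this holds at all earlier stages, then (12) gives

$$u_j(k)\le1+(1-\pi_k)\sqrt L/x_* .$$

Using $Z_j^Tr(k)\le\kappa_ju_j(k)$, Lemma 5.5(b) and (17), we obtain

$$\frac{h_j(k)}{\sqrt L}\ge(2-t)x_*+\tau-\frac{1-\pi_k}{\zeta_k}\cdot\frac{\kappa(1-t)}{x_*}-o(1).$$

Either $t=1$ or $\kappa=\kappa'$, so $\kappa(1-t)/x_*=(1-\rho)(1-t)x_*$. Also $(1-\pi_k)(1-\rho)\le\zeta_k$ for every $k$, since $\pi_1=1$. The right side is therefore at least $x_*+\tau-o(1)$, which completes the induction. By Lemma 5.5(d), $j\in A(k)$. ∎

**Proof of Theorem 2.2:** Write $S=A^*$, $X=X_n$, $\Delta=\beta(k)-\beta^*$ and $r=v_n-X\Delta$. For every remaining variable,

$$X_j^Tr/n\in\mu_j\bar w_j(k)\,\partial|\beta_j(k)|. \tag{18}$$

Suppose that no variable in $S$ has been removed and that $\bar w_j(k)\le\max\{1,2/|\beta_j^*|\}$ on $S$. This holds at $k=1$. Then $\|X_S^Tr\|/n\le\sqrt\alpha\,\Gamma_2$, while $\Delta_jX_j^Tr\ge0$ for $j\notin S$. Hence

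$$\frac{\|X\Delta\|^2}n\le\Gamma_0\frac{\|X\Delta\|}{\sqrt n}+\sqrt\alpha\,\Gamma_2\|\Delta\|\le(\Gamma_0+\Gamma_2)\frac{\|X\Delta\|}{\sqrt n}.$$

So $\|\Delta\|\le(\Gamma_0+\Gamma_2)/\sqrt\alpha\le\beta_{\min}/2$. The supposition thus passes to $k+1$, and the error bound holds for all $k$.

The sets $A(k)$ decrease, so eventually $A(k)=S\cup T$ for a fixed $T$ disjoint from $S$. Suppose that $m=|T|>0$. For such $k$, decompose

$$X_T\beta_T(k)=X_Sb+x,\qquad X_S^Tx=0,$$

and put $t=\|x\|/\sqrt n$. Since $x=X_T\beta_T(k)-X_Sb$, we have $\|b\|\le t/\sqrt\alpha$. Also $x$ lies in the range of $P_{S\cup T}-P_S$, and $x^Tr=x^Tv_n-\|x\|^2$. By (18),

$$\sum_{j\in T}\mu_j\bar w_j(k)|\beta_j(k)|=\frac{x^Tr+b^TX_S^Tr}n\le(\sqrt m\,\Gamma_1+\Gamma_2)t-t^2\le\frac m4(\Gamma_1+\Gamma_2)^2 .$$

By (5), the average of $\bar w_j(k)|\beta_j(k)|$ over $T$ is at most some $\theta<1$ independent of $k$. Using concavity of the logarithm twice,

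$$\sum_{j\in T}\log\frac{\bar w_j(k+1)}{\bar w_j(k)}\ge-q(k)\sum_{j\in T}\log\big(\bar w_j(k)|\beta_j(k)|\big)\ge q(k)\,m\log\frac1\theta .$$

Since $\sum_kq(k)=\infty$, the product of the weights on $T$ diverges. But (18) bounds each of them by $\|X_j\|\|y_n\|/(n\mu_j)$. Therefore $T$ is empty. ∎

**Proof of Corollary 2.3:** The factors $\xi_j$ lie between the extreme eigenvalues of $C_n$. Thus each $\mu_j$ is of order $\lambda_n/n$. In both cases $\lambda_n/n\to0$ and

$$\Gamma_2^2=O(d\lambda_n^2/n^2)=o(\lambda_n/n),\qquad \mathbb E\,\Gamma_0^2=O(p/n).$$

This gives the first condition in (5). In case (a), the second follows from $\Gamma_1\le\Gamma_0$ and $\lambda_n\to\infty$.

In case (b), for fixed $\tau>0$, Chernoff's bound gives

$$\Pr\{\chi_m^2>2(1+\tau)m\log p\}\le(C_\tau p^{-1-\tau/2})^m.$$

Summing over the at most $p^m$ sets of each size $m$ shows that $\Gamma_1^2\le(2+o(1))\sigma^2\log p/n$. Since $4\mu_j=2\lambda_n\xi_j/n$, the second condition follows.

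For sharpness, let $C_n=I$, $d\le p/2$ and $\limsup\lambda_n/(\sigma^2\log p)<1$. For $j\notin A^*$, the numbers $z_j=X_j^Ty_n/n$ are iid $N(0,\sigma^2/n)$. With probability tending to one, one of them satisfies $4\mu_j<z_j^2\le4$. If $\bar w_j(k)\le2/|z_j|$, as holds at $k=1$, then

$$|\beta_j(k)|=|z_j|-\mu_j\bar w_j(k)\ge|z_j|/2,$$

and hence $\bar w_j(k+1)\le2/|z_j|$. This irrelevant variable is never removed. ∎
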